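# Survival and Breakdown of Sparsity in Weak Factor Models with Many Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sparsity-induced weak factor model requires the loadings to be sparse in the principal components (PC) rotation, whereas economic arguments suggest sparsity of the structural loadings. This paper asks how many sparse structural factors the PC rotation can keep sparse. Let each of $r=N^\rho$ factors load on a random set of about $N^\alpha$ of the $N$ variables. We find a sharp threshold, $\rho^*=\max(1-\alpha,1/2)$. Below it, almost every PC loading vector is close in $\ell_1$-norm to a single structural one. Above it, the signal eigenvalues are still of order $N^\alpha$, but almost every PC loading vector spreads over $N^{\alpha^0+o(1)}$ variables, where $\alpha^0=\min(\alpha+2\rho-1,1)$. For $\alpha<1/2$ the sparsity exponent therefore jumps from $\alpha$ to $1-\alpha$. The positive half follows from a theorem that allows deterministic loading patterns, arbitrary strengths and weakly correlated factors, and needs no eigengap. Above the threshold, no estimator that is consistent for the PC loadings can recover $\alpha$ by counting its nonzero entries, whatever the length of the sample.

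**Keywords.** Sparsity-induced weak factor models, PC rotation, Many factors, Approximate sparsity, Anderson localization, Phase transition.

## 1 Introduction

Weak factor models let the signal eigenvalues of a large covariance matrix diverge more slowly than the cross-sectional dimension $N$; see Freyaldenhoven (2022) and Bai and Ng (2023). A natural source of weakness is that a shock reaches only part of the panel, such as one industry or region. Uematsu and Yamagata (2023), henceforth UY, formalize this as the *sparsity-induced weak factor (sWF) model*. They estimate it by the $\ell_1$-penalized SOFAR method and measure the strength of a factor by counting its nonzero estimated loadings.

### 1.1 Structural sparsity and the PC rotation

Consider the factor model
$$\mathbf x_t=\mathbf B^*\mathbf f_t^*+\mathbf e_t,\qquad t=1,\dots,T,\tag{1}$$
with structural loadings $\mathbf B^*=(\mathbf b_1^*,\dots,\mathbf b_r^*)\in\mathbb R^{N\times r}$ and factor covariance matrix $\mathbf\Sigma_f^*$. The *PC rotation* rewrites the common component as $\mathbf B^0\mathbf f_t^0$, where $\mathbf f_t^0$ has identity covariance matrix and
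$$\mathbf B^0\mathbf B^{0\prime}=\mathbf B^*\mathbf\Sigma_f^*\mathbf B^{*\prime},\qquad \mathbf B^{0\prime}\mathbf B^0=\operatorname{diag}(\lambda_1,\dots,\lambda_r),\quad\lambda_1\ge\dots\ge\lambda_r.\tag{2}$$
In the sWF model, the column $\mathbf b_k^0$ has $N^{\alpha_k}$ nonzero entries and $\lambda_k\asymp N^{\alpha_k}$. One exponent thus describes both a sparsity level and an eigenvalue.

The reasons for expecting sparsity, however, concern $\mathbf B^*$. UY note that a rotation may raise or lower sparsity (their note 2 and Section G). Exact zeros are in fact easily lost. With two uncorrelated factors and $\mathbf b_1^{*\prime}\mathbf b_2^*\neq0$, each PC loading vector gives nonzero weight to both structural ones. The relevant notion is therefore the *approximate sparsity* $\|\mathbf b_k^0\|_1\asymp\lambda_k$, which UY mention in their Section 2 but do not pursue.

### 1.2 How many sparse factors?

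If each factor reaches only $N^\alpha$ variables, a large panel has room for many of them. UY detect a factor confined to eight firms in one industry, and a stock market has many industries. When $r$ is large, the signal eigenvalues crowd together, and even slight overlaps between loading vectors may cause the PC rotation to mix them. This raises the question of the paper: *how many sparse structural factors can the PC rotation keep sparse?*

### 1.3 Contributions

We first show that approximate sparsity is automatic when $r$ is fixed (Proposition 1). For growing $r$, we prove that the PC rotation leaves most structural loading vectors almost unchanged if $\mathbf B^{*\prime}\mathbf B^*$ and $\mathbf\Sigma_f^*$ are diagonally dominant by a factor large compared with $\log r$ (Theorem 1). The result holds for most values of the factor variances and requires no separation of the eigenvalues.

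Our main result (Theorem 2) answers the question for $r=N^\rho$ factors with random supports of size about $N^\alpha$. With $\rho^*=(1-\alpha)\vee1/2$, there are three regimes.

| Number of factors | Eigenvalue exponent | Sparsity exponent of a typical $\mathbf b_k^0$ |
|---|---|---|
| $\rho<\rho^*$ | $\alpha$ | $\alpha$ |
| $\rho^*<\rho<1-\alpha/2$ | $\alpha$ | $\alpha+2\rho-1$ |
| $1-\alpha/2\le\rho<1$ | $\alpha$ | $1$ |

In the last regime, a structurally sparse model has PC loadings bounded by $N^{(\alpha-1)/2+o(1)}$ on all variables. These are the thinly spread weak factors that UY set aside in their note 3. The two kinds of weakness can thus arise from the same structural mechanism. Corollaries 1 and 2 give the consequences for sparse estimators and for the PC estimator.

### 1.4 Related work

The closest econometric study is Wei and Zhang (2024). For fixed $r$ and exponents above $1/2$, they show that the rotation matrix is approximately block triangular, so that stronger factors hardly contaminate the loadings of weaker ones; see also Freyaldenhoven (2022). Proposition 1 is an $\ell_1$ counterpart of this observation. Triangularity gives no information about factors of equal strength, and these are the factors that produce our transition. Jiang et al. (2026) show that PC-normalized parameters are the targets of the PC estimator, also for fixed $r$. Freyaldenhoven (2020) and Rohe and Zeng (2023) search for a sparse rotation instead of imposing (2).

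Our methods come from the theory of Anderson (1958) localization. The proof of Theorem 1 uses the fractional moments of Aizenman and Molchanov (1993), in the self-avoiding form used by Schenker (2015), together with the spectral averaging of Simon and Wolff (1986). What we add is a change of variables that handles unequal strengths and correlated factors.

Theorem 2 is related to the Rosenzweig–Porter model, a diagonal matrix plus a small dense Wigner matrix. Its partially delocalized phase was predicted by Kravtsov et al. (2015) and established by von Soosten and Warzel (2019) and Benigni (2020); see also Cipolloni et al. (2026). That model suggests the quantity $r^2/N$ below. Biroli and Tarzia (2021) and Delapalme et al. (2025) analyze heavy-tailed and Wishart variants by the methods of statistical physics. Our matrix is a sparse Gram matrix with multiplicative disorder, and we need its left singular vectors. The branch $1-\alpha$ of the threshold and the jump have no counterpart in the Wigner case. We therefore prove a new resolvent estimate, using the Schur complement approach of Erdős et al. (2013) and the induction on scales described by Benaych-Georges and Knowles (2016).

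### 1.5 Organization and notational remarks

Section 2 specifies the models, Section 3 states the results, and Section 4 concludes. The proofs are in the Supplementary Material.

For a matrix, $\|\cdot\|_2$, $\|\cdot\|_{\mathrm F}$, $\|\cdot\|_{\max}$ and $\|\cdot\|_{1\to1}$ are the spectral norm, the Frobenius norm, the largest absolute entry and the largest absolute column sum. The symbols $\lesssim$ and $\asymp$ hide positive constants. An event holds *with overwhelming probability* (w.o.p.) if its probability is $1-O(N^{-\nu})$ for every $\nu>0$. We write $Y\prec Z$ if $Y\le N^\epsilon Z$ w.o.p. for every $\epsilon>0$, uniformly in any indices.

## 2 Sparse Structural Factor Models

Put $N_k=\|\mathbf b_k^*\|_2^2$ and $\mathbf N=\operatorname{diag}(N_1,\dots,N_r)$. If the nonzero loadings are bounded away from zero and infinity, $N_k$ has the order of their number. We measure sparsity by the *effective support size*
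$$\operatorname{sp}(\mathbf b)=\|\mathbf b\|_1^2/\|\mathbf b\|_2^2,$$
as in Lopes (2013). Approximate sparsity in the sense of UY means $\operatorname{sp}(\mathbf b_k^0)\asymp\lambda_k$.

**Assumption 1** (Structural loadings). The matrix $\mathbf B^*$ is nonrandom, has full column rank, and satisfies $\|\mathbf b_k^*\|_1\le C_bN_k$ for all $k$.

**Assumption 2** (Factor variances). We have $\mathbf\Sigma_f^*=\operatorname{diag}(\sigma_1^2,\dots,\sigma_r^2)+\mathbf\Xi$, where $\mathbf\Xi$ is nonrandom and symmetric with zero diagonal. The $\sigma_k^2$ are independent, take values in $[a_1,a_2]\subset(0,\infty)$, and have densities bounded by $\kappa$.

The variances are drawn once and then held fixed. Their randomness expresses that a statement holds for most parameter values. Some such qualification is needed, since two factors with the same variance and the same $N_k$ are mixed in equal proportions by any nonzero overlap.

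The threshold is derived in the following design. It is a version of the Monte Carlo design of UY with many factors and random supports, and without their orthogonalization step.

**Assumption 3** (Random supports). Let $\alpha,\rho\in(0,1)$, $r=\lfloor N^\rho\rfloor$ and $p=N^{\alpha-1}$. The entries of $\mathbf B^*$ are i.i.d. Each is zero with probability $1-p$, and is otherwise drawn from a fixed law with mean zero, variance one and finite moments of all orders. Moreover $\mathbf\Xi=\mathbf 0$, and the $\sigma_k^2$ are i.i.d., independent of $\mathbf B^*$, and supported on $[a_1,a_2]\subset(0,\infty)$ with a density between $1/\kappa$ and $\kappa$.

## 3 Theory

### 3.1 A fixed number of factors

**Proposition 1.** *Suppose that Assumption 1 holds, $r$ is fixed, $N_1\ge\dots\ge N_r$, and $\|\mathbf B^*\|_{\max}\lesssim1$. Suppose also that the eigenvalues of $\mathbf\Sigma_f^*$ and of $\mathbf N^{-1/2}\mathbf B^{*\prime}\mathbf B^*\mathbf N^{-1/2}$ are bounded away from zero and infinity. Then $\|\mathbf b_k^0\|_1\asymp\lambda_k\asymp N_k$ for every $k$.*

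Thus a breakdown of approximate sparsity in a well-conditioned model requires $r\to\infty$.

### 3.2 Survival of sparsity

Let $\mu\in(0,e^{-2}]$ satisfy
$$\max_j\sum_{l\ne j}\left(\frac{|\mathbf b_l^{*\prime}\mathbf b_j^*|}{N_j}+|\Xi_{lj}|\right)\le\mu,\qquad\text{and put}\quad\delta=\mu\log(r/\mu).\tag{3}$$

**Theorem 1** (Survival). *Suppose that Assumptions 1 and 2 and condition (3) hold. There are constants $c_0,C>0$, depending only on $(C_b,a_1,a_2,\kappa)$, such that the following is true when $\delta\le c_0$. For each $j$, with probability at least $1-C\delta^{1/2}$ there is an index $k(j)$ such that*
$$\min_\pm\big\|\mathbf b_{k(j)}^0\pm\sigma_j\mathbf b_j^*\big\|_1\le C\delta^{1/2}N_j,\qquad\left|\frac{\lambda_{k(j)}}{\sigma_j^2N_j}-1\right|\le C\mu.$$
*Different values of $j$ are matched with different columns of $\mathbf B^0$.*

The theorem places no restriction on the ratios $N_j/N_l$, and $r$ enters $\delta$ only through a logarithm.

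**Remark 1.** Take one global factor and $N^{1-\alpha}$ local factors on disjoint groups of size $N^\alpha$. Let the factors be uncorrelated, and let the nonzero loadings be i.i.d., centered and bounded. The left side of (3) is then $\prec N^{-\alpha/2}$. Hence the hierarchical model in Section 5.3 of UY remains approximately sWF, for almost all of its factors, even with polynomially many groups.

### 3.3 The threshold and the sparsity exponent

Define
$$\rho^*=(1-\alpha)\vee\tfrac12,\qquad\alpha^0=(\alpha+2\rho-1)\wedge1.$$

**Theorem 2** (Phase transition). *Suppose that Assumption 3 holds.*

*(a) W.o.p., $\lambda_k\asymp N^\alpha$ for all $k$.*

*(b) Let $\rho<\rho^*$. There is $c>0$ such that, with probability $1-O(N^{-c})$, all but $N^{-c}r$ of the columns of $\mathbf B^0$ can be matched with distinct structural factors so that*
$$\min_\pm\|\mathbf b_k^0\pm\sigma_j\mathbf b_j^*\|_1\le N^{\alpha-c}.$$
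*These columns satisfy $\operatorname{sp}(\mathbf b_k^0)\asymp N^\alpha$.*

*(c) Let $\rho>\rho^*$ and $\epsilon>0$. W.o.p., every $k\in[\epsilon r,(1-\epsilon)r]$ satisfies*
$$N^{\alpha^0-\epsilon}\le\operatorname{sp}(\mathbf b_k^0)\le N^{\alpha^0+\epsilon},\qquad\|\mathbf b_k^0\|_\infty\le N^{(\alpha-\alpha^0)/2+\epsilon},$$
$$\max_j|\operatorname{corr}(f_{tk}^0,f_{tj}^*)|\le N^{1/2-\rho+\epsilon}.$$

Above the threshold, a typical PC factor is therefore asymptotically uncorrelated with every structural factor. For $\alpha\ge1/2$ the sparsity exponent is continuous at $\rho^*$. For $\alpha<1/2$ it jumps from $\alpha$ to $1-\alpha$.

The following heuristic may help in reading the proof. Let $\Gamma=pr$ be the average number of factors on which a variable loads. A PC factor mixes the structural factors whose values of $\sigma_j^2N_j$ lie in a band of width $\Gamma$. These values have spacing $N^\alpha/r$, so the band contains $r^2/N$ factors, which cover $N^{\alpha^0}$ variables. Mixing needs two things. The band must contain many factors, which is $\rho>1/2$. It must also be wider than the order-one contribution of a single shared variable, which is $\rho>1-\alpha$. For $\alpha<1/2$ the second condition binds, and by then the band already contains $N^{1-2\alpha}$ factors. This explains the jump.

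**Remark 2.** Under Assumption 3, the left side of (3) is $\prec N^{\rho-\rho^*}+N^{-\alpha}+N^{-1/2}$. Theorem 2(c) thus shows that the dominance condition of Theorem 1 cannot be relaxed by any power of $N$. A Davis–Kahan argument would compare a perturbation of order $N^\alpha(r/N)^{1/2}$ with the spacing $N^\alpha/r$, and would stop at $\rho=1/3$.

### 3.4 Consequences for estimation

**Corollary 1** (Sparse estimators). *Suppose that Assumption 3 holds with $\rho>\rho^*$, and let $\epsilon>0$. W.o.p., for all $k\in[\epsilon r,(1-\epsilon)r]$ and all vectors $\mathbf b$ with at most $N^{\alpha^0-\epsilon}$ nonzero entries,*
$$|\mathbf b'\mathbf b_k^0|\le N^{-\epsilon/4}\|\mathbf b\|_2\|\mathbf b_k^0\|_2.$$

Let $\widehat{\mathbf b}_k$ be any estimator with $\widehat N_k$ nonzero entries, and put $\hat\alpha_k=\log\widehat N_k/\log N$ as in UY. Since $\alpha^0>\alpha$, consistency of $\hat\alpha_k$ for $\alpha$ forces $\|\widehat{\mathbf b}_k-\mathbf b_k^0\|_2\ge(1-o_p(1))\|\mathbf b_k^0\|_2$. The two guarantees that UY give for the adaptive SOFAR with fixed $r$, consistent loadings and consistent exponents, therefore cannot both extend beyond $\rho^*$. This holds for every method and every $T$.

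Screening the PC estimator does not avoid the difficulty. Write $\mathbf b_J$ for the subvector of $\mathbf b$ indexed by $J$.

**Corollary 2** (PC). *Suppose that Assumption 3 holds with $\rho>\rho^*$ and that $T\ge r$. Given the parameters, let the $\mathbf x_t$ be i.i.d. Gaussian with mean zero and covariance matrix $\mathbf B^0\mathbf B^{0\prime}+\sigma_e^2\mathbf I_N$, where $\sigma_e>0$. Then for every $\epsilon>0$,*
$$\frac1r\sum_{k=1}^r\ \max_{|J|\le N^{\alpha^0-\epsilon}}\frac{\|\widehat{\mathbf b}_{k,J}^{\mathsf{PC}}\|_2^2}{\|\widehat{\mathbf b}_k^{\mathsf{PC}}\|_2^2}\ \xrightarrow{p}\ 0.$$

## 4 Conclusion

We have determined when structural sparsity delivers the sparsity that the sWF model assumes. It does so, in the approximate sense, for any fixed number of factors and, with random supports, for up to $N^{1-\alpha}\vee N^{1/2}$ factors. Beyond that point the eigenvalue exponent and the sparsity exponent separate, and we have computed the latter. With many overlapping local factors, diagonality of $\mathbf B'\mathbf B$ is thus a substantive restriction, and a sparse estimator should target another rotation.

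Our results do not cover the critical line $\rho=\rho^*$. Above the threshold they leave out a vanishing fraction of columns at the two ends of the spectrum, which includes the leading ones. Below the threshold we have not derived error bounds for the SOFAR estimator with growing $r$.

# Supplementary Material

## A Proofs of the Main Results

Put $\mathbf G=\mathbf B^{*\prime}\mathbf B^*\mathbf N^{-1}$. For a column $\mathbf b=\mathbf b_k^0$ with $\lambda=\lambda_k$, write $\mathbf b=\mathbf B^*\mathbf N^{-1}\mathbf u$ and $\mathbf y=\mathbf B^{*\prime}\mathbf b$. By (2), $\mathbf B^*\mathbf\Sigma_f^*\mathbf B^{*\prime}\mathbf b=\lambda\mathbf b$ and $\|\mathbf b\|_2^2=\lambda$. Hence
$$\mathbf y=\mathbf G\mathbf u,\qquad\mathbf\Sigma_f^*\mathbf y=\lambda\mathbf N^{-1}\mathbf u,\qquad\mathbf y'\mathbf\Sigma_f^*\mathbf y=\lambda^2.\tag{A.1}$$
Assumption 1 also gives
$$\|\mathbf B^*\mathbf N^{-1}\mathbf a\|_1\le C_b\|\mathbf a\|_1\quad\text{for all }\mathbf a\in\mathbb R^r.\tag{A.2}$$

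### A.1 Proof of Proposition 1

The entries of $\mathbf G$ are bounded, because $|G_{lj}|\le\|\mathbf b_l^*\|_\infty\|\mathbf b_j^*\|_1/N_j$. Its determinant equals that of $\mathbf N^{-1/2}\mathbf B^{*\prime}\mathbf B^*\mathbf N^{-1/2}$, so $\mathbf G^{-1}$ is bounded. By (A.1) and (A.2),
$$\|\mathbf b\|_1\lesssim\|\mathbf u\|_1\lesssim\|\mathbf y\|_2\lesssim\lambda.$$
The vector $\mathbf N^{-1}\mathbf u=\mathbf\Sigma_f^*\mathbf y/\lambda$ is bounded, so $\|\mathbf b\|_\infty\lesssim1$ and $\lambda=\|\mathbf b\|_2^2\lesssim\|\mathbf b\|_1$. The Courant–Fischer formula gives $\lambda_k\asymp N_k$. □

### A.2 Proof of Theorem 1

Note that $\delta\ge2\mu$. We take $c_0$ small enough that $\mathbf\Sigma_f^*$ is positive definite and the smallness requirements below are met.

*(First step: a change of variables.)* Fix $\lambda>0$ and put $\theta_l=(N_l/\lambda)\wedge(\lambda/N_l)\le1$. For $\mathbf u\in\mathbb R^r$ and $\mathbf y=\mathbf G\mathbf u$, define
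$$(w_l,\ \tilde w_l,\ t_l)=\begin{cases}\big(u_l-\theta_l(\mathbf\Xi\mathbf y)_l,\ \ y_l,\ \ 1/(\theta_l\sigma_l^2)\big)&\text{if }N_l\le\lambda,\\[2pt]\big(y_l,\ \ \theta_lu_l-(\mathbf\Xi\mathbf y)_l,\ \ \sigma_l^2\big)&\text{if }N_l>\lambda.\end{cases}$$
In both cases, the $l$th row of $\mathbf\Sigma_f^*\mathbf y=\lambda\mathbf N^{-1}\mathbf u$ is equivalent to $\tilde w_l=t_lw_l$. The $t_l$ are independent, with densities bounded by $\kappa'=\kappa(1\vee a_2^2)$.

Write $\mathbf w=\mathbf P\mathbf u$ and $\tilde{\mathbf w}=\mathbf Q\mathbf u$. By (3), $\|\mathbf G-\mathbf I\|_{1\to1}\le\mu$ and $\|\mathbf\Xi\|_{1\to1}\le\mu$. Therefore
$$\|\mathbf P-\mathbf I\|_{1\to1}\le3\mu,\qquad\|\mathbf Q-\mathbf Q_0\|_{1\to1}\le3\mu,$$
where $\mathbf Q_0$ is diagonal with entries in $(0,1]$. Hence $\mathbf K=\mathbf Q\mathbf P^{-1}$ satisfies $\|\mathbf K-\mathbf Q_0\|_{1\to1}\le12\mu$. The matrix $\mathbf K$ depends on $\lambda$ but not on the variances. The eigenvalue equation now reads
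$$\mathbf M\mathbf w=\mathbf 0,\qquad\mathbf M=\mathbf K-\operatorname{diag}(t_1,\dots,t_r).\tag{A.3}$$

*(Second step: fractional moments.)* Keep $\lambda$ fixed, and set $s=1-1/\log(r/\mu)\in[1/2,1)$. Almost surely, all principal submatrices of $\mathbf M$ are invertible. For $J\subset\{1,\dots,r\}$ and $j\notin J$, put
$$\boldsymbol\phi^{J,j}=-\mathbf M_{JJ}^{-1}\mathbf M_{Jj},\qquad F(J,j)=\mathbb E\sum_{l\in J}|\phi_l^{J,j}|^s.$$
For $m\in J$, the $m$th column of $\mathbf M_{JJ}^{-1}$ has entry $g_m=(c_m-t_m)^{-1}$ in position $m$ and entries $g_m\boldsymbol\phi^{J\setminus m,m}$ elsewhere. Neither $c_m$ nor $\boldsymbol\phi^{J\setminus m,m}$ involves $t_m$. The density bound gives $\sup_c\mathbb E|c-t_m|^{-s}\le(2\kappa')^s/(1-s)$. Using subadditivity of $|\cdot|^s$ and integrating over $t_m$ first, we get
$$F(J,j)\le\frac{(2\kappa')^s}{1-s}\sum_{m\in J}|K_{mj}|^s\{1+F(J\setminus m,m)\}.$$
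By Hölder's inequality, $\sum_{m\ne j}|K_{mj}|^s\le r^{1-s}(12\mu)^s\le12e\mu$. Thus
$$F(J,j)\le C\delta\,\{1+\max_{m\in J}F(J\setminus m,m)\}.$$
Induction on $|J|$ gives $F(J,j)\le2C\delta$ when $C\delta\le1/2$.

Now take $J=\{1,\dots,r\}\setminus\{j\}$. Define $\Phi_j(\lambda)=\sum_{l\in J}|\phi_l^{J,j}|^s$, with $\Phi_j(\lambda)=\infty$ if $\mathbf M_{JJ}$ is singular. Then $\Phi_j(\lambda)$ does not involve $\sigma_j$, and $\mathbb E\,\Phi_j(\lambda)\lesssim\delta$ for every $\lambda>0$.

*(Third step: spectral averaging.)* We use the following identity (Simon and Wolff, 1986). Let $\mathbf H$ be symmetric, let $\mathbf q$ be a unit vector, and let $\mathsf m^t$ be the spectral measure of $\mathbf H+t\mathbf q\mathbf q'$ at $\mathbf q$. Then $\int_{\mathbb R}\int\psi\,d\mathsf m^t\,dt=\int_{\mathbb R}\psi(\lambda)\,d\lambda$ for every Borel function $\psi\ge0$.

Let $\mathsf m_j$ be the spectral measure of $\mathbf B^*\mathbf\Sigma_f^*\mathbf B^{*\prime}$ at $\mathbf q=\mathbf b_j^*/N_j^{1/2}$. It is a probability measure on $\{\lambda_1,\dots,\lambda_r\}$. Its mean is at most
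$$\|\mathbf\Sigma_f^*\|_2\,\|\mathbf B^{*\prime}\mathbf b_j^*\|_2^2/N_j\le(a_2+\mu)(1+\mu)^2N_j.$$
Hence $\mathsf m_j((0,C_1N_j])\ge1/2$ for a constant $C_1$.

The matrix depends on $\sigma_j$ only through the term $t\mathbf q\mathbf q'$ with $t=\sigma_j^2N_j$, and the density of $t$ is at most $\kappa/N_j$. Conditioning on the other variances, we obtain
$$\mathbb E\int_{(0,C_1N_j]}\Phi_j\,d\mathsf m_j\le\frac\kappa{N_j}\int_0^{C_1N_j}\mathbb E\,\Phi_j(\lambda)\,d\lambda\lesssim\delta.$$
By Markov's inequality, the integral on the left is at most $\delta^{1/2}/2$ with probability at least $1-C\delta^{1/2}$. On this event, some $\lambda_k$ satisfies $\Phi_j(\lambda_k)\le\delta^{1/2}$.

*(Fourth step: the matched column.)* Apply (A.3) to $\mathbf b_k^0$ with $\lambda=\lambda_k$. The rows in $J$ give $\mathbf w_J=\boldsymbol\phi^{J,j}w_j$. Hence $w_j\ne0$, and
$$\|\mathbf w_J\|_1\le\Phi_j(\lambda_k)^{1/s}|w_j|\le\delta^{1/2}|w_j|.$$
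Let $\boldsymbol\iota_j$ be the $j$th coordinate vector. Both $\mathbf u=\mathbf P^{-1}\mathbf w$ and $\mathbf y=\mathbf G\mathbf u$ are within $C\delta^{1/2}|w_j|$ of $w_j\boldsymbol\iota_j$ in $\ell_1$-norm. In particular, $|y_j-u_j|+|(\mathbf\Xi\mathbf y)_j|\lesssim\mu|u_j|$.

The $j$th row of the second equation in (A.1) now gives $\lambda_k=\sigma_j^2N_j\{1+O(\mu)\}$. The third equation gives $\lambda_k^2=\sigma_j^2w_j^2\{1+O(\delta^{1/2})\}$. Therefore
$$\min_\pm\|\mathbf u\pm\sigma_jN_j\boldsymbol\iota_j\|_1\lesssim\delta^{1/2}N_j,$$
and (A.2) yields the stated bound. Since $|u_j|>\|\mathbf u\|_1/2$, the column $k$ cannot be matched with another index. □

### A.3 Proof of Theorem 2

Put $\mathbf D=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ and $\mathbf B=\mathbf B^*\mathbf D$. Then $\mathbf b_k^0=\mathbf B\mathbf h_k$, where $\mathbf h_1,\dots,\mathbf h_r$ are orthonormal eigenvectors of $\mathbf B'\mathbf B$, and $h_{jk}=\operatorname{corr}(f_{tk}^0,f_{tj}^*)$. Define
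$$n=N^\alpha,\qquad\Gamma=pr,\qquad\omega=n/r,\qquad\Psi=1/\Gamma+r/N.$$
We repeatedly use the identities
$$pn=\Gamma\omega,\qquad p/\omega=\Gamma/n=r/N,\qquad\Gamma/\omega=r^2/N.\tag{A.4}$$

Part (a) follows from Lemma 2.

*Part (b).* Given $\mathbf b_j^*$, the variables $Y_l=|\mathbf b_l^{*\prime}\mathbf b_j^*|$, $l\ne j$, are i.i.d. Their conditional mean is at most $p\|\mathbf b_j^*\|_1\wedge p^{1/2}\|\mathbf b_j^*\|_2$. By (B.1), their conditional $L^q$-norm is $\lesssim p^{1/2}\|\mathbf b_j^*\|_2+\|\mathbf b_j^*\|_\infty$. Rosenthal's inequality for nonnegative variables gives $\|\sum_lY_l\|_{L^q}\lesssim r\,\mathbb EY_l+r^{1/q}\|Y_l\|_{L^q}$. Taking $q$ large and using Lemma 2, we obtain
$$\max_j\frac1{N_j}\sum_{l\ne j}Y_l\prec r\,(p\wedge N^{-1/2})+N^{-1/2}+n^{-1}\lesssim N^{\rho-\rho^*}+N^{-1/2}+N^{-\alpha}.$$
If $\rho<\rho^*$, then w.o.p. Assumption 1 holds and (3) holds with $\mu=N^{-c'}$ for some $c'>0$.

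Apply Theorem 1 conditionally on $\mathbf B^*$. The expected fraction of unmatched factors is $O(N^{-c'/3})$, and Markov's inequality gives the matching claim with a smaller exponent $c$. Matched columns have $\|\mathbf b_k^0\|_1\asymp n\asymp\|\mathbf b_k^0\|_2^2$ by Lemma 2.

*Part (c).* Let $c_1=\epsilon/(8\kappa)$ and $I=n[a_1+c_1,a_2-c_1]$. W.o.p., fewer than $\epsilon r$ of the $\sigma_j^2$ lie within $2c_1$ of an endpoint of $[a_1,a_2]$. By Lemma 2, $\lambda_k\in I$ for all $k\in[\epsilon r,(1-\epsilon)r]$.

Let $\epsilon_0>0$ be small and put $\eta=N^{\epsilon_0}\omega$. Apply Lemmas 3 and 4 simultaneously on a nonrandom grid of $O(r)$ points of $I$ with mesh at most $\eta$. Given $k$, choose a grid point $\lambda$ with $|\lambda-\lambda_k|\le\eta$, and set $z=\lambda+\mathrm i\eta$. The spectral representations (B.2) give
$$h_{jk}^2\le2\eta\operatorname{Im}R_{jj}(z),\qquad(b_{ik}^0)^2\le2\eta\operatorname{Im}A_{ii}(z).$$
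Lemma 4 and (A.4) therefore yield
$$\|\mathbf h_k\|_\infty^2\prec N^{\epsilon_0}\frac N{r^2},\qquad\|\mathbf b_k^0\|_\infty^2\prec N^{\epsilon_0}\Big(\frac N{r^2}+\frac nN\Big)\asymp N^{\epsilon_0+\alpha-\alpha^0}.$$
These are the last two claims of (c). They also give the lower bound
$$\operatorname{sp}(\mathbf b_k^0)\ge\|\mathbf b_k^0\|_2^2/\|\mathbf b_k^0\|_\infty^2\ge N^{\alpha^0-2\epsilon_0}\quad\text{w.o.p.}$$

For the upper bound, (B.4) and Lemma 3 imply that w.o.p.
$$\|\mathbf h_k\|_1\lesssim(\eta\Gamma)^{1/2}\sum_j\frac1{|v_j-\xi|+\Gamma}\lesssim\frac{(\eta\Gamma)^{1/2}\log N}\omega=N^{\epsilon_0/2}\frac r{N^{1/2}}\log N.$$
Since $\|\mathbf b_k^0\|_1\lesssim n\|\mathbf h_k\|_1$, we get $\operatorname{sp}(\mathbf b_k^0)\lesssim N^{\epsilon_0+\alpha+2\rho-1}\log^2N$. Also $\operatorname{sp}(\mathbf b_k^0)\le N$ always. Taking $\epsilon_0<\epsilon/2$ completes the proof. □

### A.4 Proof of Corollary 1

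The Cauchy–Schwarz inequality gives $|\mathbf b'\mathbf b_k^0|\le\|\mathbf b\|_2N^{(\alpha^0-\epsilon)/2}\|\mathbf b_k^0\|_\infty$. Apply Theorem 2(a), and Theorem 2(c) with $\epsilon/8$ in place of $\epsilon$. □

### A.5 Proof of Corollary 2

The normalized PC loadings $\widehat{\mathbf q}_1,\dots,\widehat{\mathbf q}_r$ are the leading eigenvectors of $\sum_t\mathbf x_t\mathbf x_t'$. They are almost surely unique up to sign. Fix $\epsilon'<\epsilon/8$, and condition on parameters for which Theorem 2(a) holds and Theorem 2(c) holds with $\epsilon'$. Put $\mathbf q_l=\mathbf b_l^0/\lambda_l^{1/2}$, and call $l$ central if $l\in[\epsilon'r,(1-\epsilon')r]$. For central $l$ we have $\|\mathbf q_l\|_\infty\lesssim N^{-\alpha^0/2+\epsilon'}$.

Let $\mathbf O$ be a random orthogonal map, independent of the data, that multiplies the $\mathbf q_l$ by independent random signs and is Haar distributed on their orthogonal complement. It preserves the law of the data, so we may replace each $\widehat{\mathbf q}_k$ by $\mathbf O\widehat{\mathbf q}_k$.

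Split $\mathbf O\widehat{\mathbf q}_k$ into its components along the central $\mathbf q_l$, along the complement, and along the noncentral $\mathbf q_l$. Given the data, Hoeffding's inequality and concentration on the sphere show that the entries of the first two components are $\prec N^{-\alpha^0/2+\epsilon'}$. Their squared norm on any admissible $J$ is thus $\prec N^{2\epsilon'-\epsilon}$. By orthonormality, the squared norms of the third components sum over $k$ to at most $2\epsilon'r+2$. The average in the statement is therefore at most $4\epsilon'+o_p(1)$, and $\epsilon'$ is arbitrary. □

## B Related Lemmas and the Proofs

Assumption 3 is in force throughout. We use Rosenthal's inequality in Hilbert space (Pinelis, 1994) in the following form. Let the $\chi_i$ be independent and centered, with $\mathbb E|\chi_i|^q\le C_qp$ for all $q\ge2$. Then for nonrandom vectors $\mathbf a_i$,
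$$\Big\|\,\big\|\textstyle\sum_i\chi_i\mathbf a_i\big\|_2\Big\|_{L^q}\le C_q'\Big\{\big(p\sum_i\|\mathbf a_i\|_2^2\big)^{1/2}+\max_i\|\mathbf a_i\|_2\Big\}.\tag{B.1}$$
The usual term $(p\sum_i\|\mathbf a_i\|_2^q)^{1/q}$ is bounded by the sum in braces.

**Lemma 1.** *Let $\boldsymbol\zeta$ have at most $N$ i.i.d. entries distributed as $b_{11}^*$. Let $\mathbf A$ be complex symmetric and independent of $\boldsymbol\zeta$, with rows $\mathbf A_{i\cdot}$. Then*
$$|\boldsymbol\zeta'\mathbf A\boldsymbol\zeta-p\operatorname{tr}\mathbf A|\prec\|\mathbf A\|_{\max}+p^{1/2}\max_i\|\mathbf A_{i\cdot}\|_2+p\|\mathbf A\|_{\mathrm F}+\Big(p\sum_i|A_{ii}|^2\Big)^{1/2}.$$

*Proof.* Condition on $\mathbf A$, and treat its real and imaginary parts separately. For the diagonal terms, apply (B.1) with $\chi_i=\zeta_i^2-p$.

Let $\mathbf A^o$ be the off-diagonal part and $\tilde{\boldsymbol\zeta}$ an independent copy of $\boldsymbol\zeta$. Decoupling (Vershynin, 2018, Theorem 6.1.1) gives $\|\boldsymbol\zeta'\mathbf A^o\boldsymbol\zeta\|_{L^q}\le4\|\boldsymbol\zeta'\mathbf A^o\tilde{\boldsymbol\zeta}\|_{L^q}$. By (B.1) applied given $\tilde{\boldsymbol\zeta}$, this is bounded by a constant times the $L^q$-norm of $p^{1/2}\|\mathbf A^o\tilde{\boldsymbol\zeta}\|_2+\|\mathbf A^o\tilde{\boldsymbol\zeta}\|_\infty$. Two more applications of (B.1) give
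$$\big\|\|\mathbf A^o\tilde{\boldsymbol\zeta}\|_2\big\|_{L^q}\lesssim p^{1/2}\|\mathbf A\|_{\mathrm F}+\max_i\|\mathbf A_{i\cdot}\|_2,$$
$$\big\|\|\mathbf A^o\tilde{\boldsymbol\zeta}\|_\infty\big\|_{L^q}\lesssim N^{1/q}\big(p^{1/2}\max_i\|\mathbf A_{i\cdot}\|_2+\|\mathbf A\|_{\max}\big).$$
Markov's inequality with $q$ large finishes the proof. □

**Lemma 2.** *We have $\|\mathbf B^*\|_{\max}\prec1$, and every row of $\mathbf B^*$ has squared norm $\prec1+\Gamma$. W.o.p., $\|\mathbf b_j^*\|_1\asymp n$ for all $j$, and $\|\mathbf B^{*\prime}\mathbf B^*-n\mathbf I\|_2\le nN^{-c}$ for some $c>0$. Consequently $\lambda_k=n\sigma_{(k)}^2\{1+O(N^{-c})\}$ for all $k$, where $\sigma_{(k)}^2$ is the $k$th largest variance.*

*Proof.* The statements on entries, rows and columns follow from Markov's inequality and (B.1), applied to centered squares and centered absolute values.

Write $\mathbf B^{*\prime}\mathbf B^*=\sum_i\boldsymbol\zeta_i\boldsymbol\zeta_i'$, where the $\boldsymbol\zeta_i'$ are the rows. Discard any row with $\|\boldsymbol\zeta_i\|_2^2>U=N^\epsilon(1+\Gamma)$. W.o.p. no row is discarded, and the mean changes by $O(N^{-\nu})$ for every $\nu$. The truncated summands have norm at most $U$ and total variance at most $Un$. The matrix Bernstein inequality (Vershynin, 2018, Theorem 5.4.1) bounds the deviation w.o.p. by $\{(Un)^{1/2}+U\}\log^2N$. This suffices, because $U/n=N^\epsilon(N^{-\alpha}+r/N)$. The last claim follows from the Courant–Fischer formula. □

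In the remaining lemmas, $\rho>\rho^*$ and $I=n[a_1+c_1,a_2-c_1]$ with $c_1>0$ fixed. Fix $\epsilon_0>0$ so small that
$$N^{\epsilon_0}\le\Gamma\wedge(N/r)\wedge(r^2/N).$$
This is possible precisely because $\rho^*<\rho<1$. It implies $\Psi\le2N^{-\epsilon_0}$ and $N^{\epsilon_0}\omega\le\Gamma$. For nonrandom $\lambda\in I$, put
$$v_j=\|\mathbf b_j^*\|_2^2-\lambda/\sigma_j^2.$$

**Lemma 3.** *There is $c_2>0$ such that, w.o.p., for all $|\xi|\le c_2n/2$ and all $\gamma\in[N^{\epsilon_0}\omega,2n]$,*
$$\sum_j\frac\gamma{(v_j-\xi)^2+\gamma^2}\asymp\frac1\omega,\qquad\sum_j\frac1{|v_j-\xi|+\gamma}\lesssim\frac{\log N}\omega.$$

*Proof.* The $v_j$ are i.i.d. Put $c_2=c_1/(2a_2)$. The variable $\lambda/\sigma_j^2$ has density $\asymp1/n$ on its support, and the support contains $[n(1-2c_2),n(1+2c_2)]$. It is independent of $\|\mathbf b_j^*\|_2^2$, which is $n(1+o(1))$ w.o.p. Hence the density of $v_j$ is $\lesssim1/n$ everywhere and $\gtrsim1/n$ on $[-c_2n,c_2n]$. Also $\max_j|v_j|\lesssim n$ w.o.p.

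Partition the line into cells of length $N^{\epsilon_0}\omega/4$. By Chernoff's inequality and a union bound, w.o.p. every cell contains $\lesssim N^{\epsilon_0}$ of the $v_j$, and every cell inside $[-c_2n,c_2n]$ contains $\gtrsim N^{\epsilon_0}$ of them. Summing over cells gives both upper bounds. The cells within distance $\gamma\wedge(c_2n/2)$ of $\xi$ give the lower bound. □

For $z=\lambda+\mathrm i\eta$ with $\eta>0$, define
$$\mathbf R=(\mathbf B'\mathbf B-z)^{-1}=\sum_k\frac{\mathbf h_k\mathbf h_k'}{\lambda_k-z},\qquad\mathbf A=\mathbf B\mathbf R\mathbf B'=\sum_k\frac{\mathbf b_k^0\mathbf b_k^{0\prime}}{\lambda_k-z}.\tag{B.2}$$

**Lemma 4.** *Uniformly in $\lambda\in I$ and $\eta\in[N^{\epsilon_0}\omega,n]$,*
$$\omega^{-1}\prec\operatorname{Im}\operatorname{tr}\mathbf R\prec\omega^{-1},\qquad\operatorname{Im}R_{jj}\prec\Gamma^{-1},\qquad\operatorname{Im}A_{ii}\prec\Psi.\tag{B.3}$$
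*Moreover, at $\eta=N^{\epsilon_0}\omega$, w.o.p. there is $\xi$ with $|\xi|\le c_2n/2$ such that*
$$\operatorname{Im}R_{jj}\lesssim\frac\Gamma{(v_j-\xi)^2+\Gamma^2}\quad\text{for all }j.\tag{B.4}$$

*Proof.* We prove (B.3) for $\mathbf B$ and, at the same time, for each matrix obtained from it by deleting a fixed number of rows and columns. Lemmas 2 and 3 hold for these matrices with the same proofs. We work on the event that all $\lambda_k\asymp n$.

*(Preliminaries.)* Let $\bar{\mathbf R}$ and $\bar{\mathbf A}$ be defined by (B.2) with $|\lambda_k-z|$ in the denominators. The spectral representations give
$$\|\mathbf R\|_{\max}\le\max_j\bar R_{jj},\qquad\|\mathbf A\|_{\max}\le\max_i\bar A_{ii},\qquad\operatorname{tr}\bar{\mathbf A}\lesssim n\operatorname{tr}\bar{\mathbf R},$$
$$\|\mathbf R_{j\cdot}\|_2^2=\frac{\operatorname{Im}R_{jj}}\eta,\qquad\|\mathbf A_{i\cdot}\|_2^2\lesssim\frac{n\operatorname{Im}A_{ii}}\eta,\qquad\operatorname{Im}\operatorname{tr}\mathbf A\asymp n\operatorname{Im}\operatorname{tr}\mathbf R.\tag{B.5}$$
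Since $|\lambda_k-\lambda|\lesssim n$, we also have
$$\frac1{|\lambda_k-z|}\lesssim\sum_{\ell\ge0:\ 2^\ell\eta\le n}\operatorname{Im}\frac1{\lambda_k-\lambda-\mathrm i2^\ell\eta}.\tag{B.6}$$
To see this, keep the term for which $2^\ell\eta$ is closest to $|\lambda_k-\lambda|$. Thus a bound on $\operatorname{Im}R_{jj}$, $\operatorname{Im}\operatorname{tr}\mathbf R$ or $\operatorname{Im}A_{ii}$ at all heights in $[\eta,n]$ gives the same bound on $\bar R_{jj}$, $\operatorname{tr}\bar{\mathbf R}$ or $\bar A_{ii}$, up to a factor $\log N$. Finally, dividing $\eta$ by a number in $[1,L]$ changes each imaginary part in (B.3) by a factor in $[1/L,L]$.

*(Induction.)* At $\eta=n$, (B.3) follows from Lemma 2, because $\|\mathbf R\|_2\le1/n$ and $\Gamma/n=r/N$.

Put $L=N^{\epsilon_0/8}$. Suppose that (B.3) holds on $[\eta_0,n]$ for every fixed number of deletions. We extend it to heights $\eta\ge(\eta_0/L)\vee N^{\epsilon_0}\omega$. At most $\lceil8/\epsilon_0\rceil$ such steps are needed. By the preliminaries, at the new heights we have the rough bounds
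$$(L\omega)^{-1}\prec\operatorname{Im}\operatorname{tr}\mathbf R\le\operatorname{tr}\bar{\mathbf R}\prec L/\omega,\qquad\operatorname{Im}A_{ii}\le\bar A_{ii}\prec L\Psi.\tag{B.7}$$

*(Deleting a column.)* Put $S=p\operatorname{tr}\mathbf A$. By (A.4), (B.5) and (B.7),
$$\Gamma/L\prec\operatorname{Im}S\le|S|\prec L\Gamma\le LN^{-\epsilon_0}n.\tag{B.8}$$
Let $\mathbf A^{(j)}$ and $\mathbf R^{(j)}$ be computed without column $j$. They are independent of $\mathbf b_j^*$. The Schur complement formula gives
$$\frac1{\sigma_j^2R_{jj}}=v_j-\frac{\mathrm i\eta}{\sigma_j^2}-S-\varepsilon_j,\qquad\varepsilon_j=\mathbf b_j^{*\prime}\mathbf A^{(j)}\mathbf b_j^*-S.\tag{B.9}$$
We have $\operatorname{tr}\mathbf A=r+z\operatorname{tr}\mathbf R$, and eigenvalue interlacing gives $|\operatorname{tr}\mathbf R-\operatorname{tr}\mathbf R^{(j)}|\lesssim1/\eta$. Hence
$$|S-p\operatorname{tr}\mathbf A^{(j)}|\lesssim pn/\eta=\Gamma\omega/\eta.$$
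Apply Lemma 1 to $\mathbf A^{(j)}$, using (A.4), (B.5) and (B.7). Its four terms, followed by the trace difference, give
$$|\varepsilon_j|\prec L\Psi+\Big(\frac{L\Psi\Gamma\omega}\eta\Big)^{1/2}+\Gamma\Big(\frac{L\omega}\eta\Big)^{1/2}+L(\Psi\Gamma)^{1/2}+\frac{\Gamma\omega}\eta\lesssim L\Gamma N^{-\epsilon_0/2}.$$
The last inequality uses $\omega/\eta\le N^{-\epsilon_0}$, $\Psi\le2N^{-\epsilon_0}$ and $\Gamma\ge N^{\epsilon_0}$. By (B.8), $|\varepsilon_j|\prec N^{-\epsilon_0/4}\operatorname{Im}S$.

Set $\xi=\operatorname{Re}S$ and $\gamma=\eta+\operatorname{Im}S$. Then (B.9) shows that w.o.p.
$$\operatorname{Im}R_{jj}\asymp\frac\gamma{(v_j-\xi)^2+\gamma^2}\quad\text{for all }j.\tag{B.10}$$
By (B.8), the pair $(\xi,\gamma)$ lies in the range of Lemma 3, whose conclusion holds simultaneously over that range. Summing (B.10) over $j$ gives $\operatorname{Im}\operatorname{tr}\mathbf R\asymp1/\omega$. It follows from (B.5) that $\operatorname{Im}S\asymp\Gamma$, and so $\gamma\asymp\eta+\Gamma$. Substituting this into (B.10) gives $\operatorname{Im}R_{jj}\lesssim1/\Gamma$, and gives (B.4) at $\eta=N^{\epsilon_0}\omega$. The first two parts of (B.3) now hold at the new heights, without the factor $L$, for every fixed number of deletions.

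*(Deleting a row.)* Let $\boldsymbol\zeta_i'$ be row $i$ of $\mathbf B^*$, and let $\mathbf R^{[i]}$ be computed without that row. The Sherman–Morrison formula gives
$$A_{ii}=\frac{Q_i}{1+Q_i},\qquad Q_i=\boldsymbol\zeta_i'\mathbf D\mathbf R^{[i]}\mathbf D\boldsymbol\zeta_i.$$
The previous step and (B.6) show that $\bar R_{jj}^{[i]}\prec1/\Gamma$ and $\operatorname{tr}\bar{\mathbf R}^{[i]}\prec1/\omega$. Apply Lemma 1 to $\mathbf D\mathbf R^{[i]}\mathbf D$, which is independent of $\boldsymbol\zeta_i$. With (B.5), the trace term and the four error terms give
$$|Q_i|\prec\frac p\omega+\frac1\Gamma+\Big(\frac p{\Gamma\eta}\Big)^{1/2}+\frac p{(\omega\eta)^{1/2}}+\Big(\frac p{\Gamma\omega}\Big)^{1/2}\lesssim\Psi,$$
because $\eta\ge\omega$ and $p/\omega=r/N$. Since $\Psi\le2N^{-\epsilon_0}$, we conclude that $|A_{ii}|\prec\Psi$. This is the last part of (B.3), and the induction is complete. □
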